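\documentclass{amsart}
\usepackage{amssymb,fullpage,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\sO}{\widetilde{O}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Dmin}{\mathbf{D}_{\min}}
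\newcommand{\cM}{\mathcal{M}}\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Deterministic determinants in several variables]{Deterministic and softly
optimal determinants of dense polynomial matrices in a fixed number $k\ge5$ of
variables, in characteristic zero and over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an $n\times n$ matrix of polynomials in a fixed number $k\ge3$ of
variables, with degree at most $d_i\ge1$ in the $i$th variable. We compute its
determinant deterministically, with no genericity assumption, using
$\sO\bigl((n^k+n^{\omega+k(k-1)/(2k-1)})\,d_1\cdots d_k\bigr)$ operations in a
field whose characteristic is zero or exceeds a constant multiple of
$n\max_i d_i$. Over any finite field $\mathbb{F}_q$ the same bound holds for bit
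operations, up to a power of $\log q$. For $k\ge5$ the cost is softly linear in
the size of the determinant as a dense polynomial. This is also true for $k=4$
if the matrix multiplication exponent $\omega$ is at most $16/7$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bF\in\K[x_1,\dots,x_k]^{n\times n}$ have degree at most $d_i$ in $x_i$,
where $k\ge3$ is fixed and $d_1\ge\dots\ge d_k\ge1$. Put $\Delta=d_1\cdots d_k$.
As a dense polynomial, $\det\bF$ has $\Theta(n^k\Delta)$ coefficients. We show
that it can be computed by a deterministic algorithm at a cost of
\[
\sO(n^{\gamma}\Delta),\qquad
\gamma=\max\Bigl\{k,\ \omega+\frac{k(k-1)}{2k-1}\Bigr\}.
\]
This counts field operations when the characteristic of $\K$ is zero or exceeds
a constant multiple of $nd_1$. When $\K$ is an arbitrary finite field it counts
bit operations, up to a power of $\log|\K|$. The matrix may be singular and its
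determinant may have repeated factors. The notation $\sO$ hides powers of
$\log(n\Delta)$ and constants depending on $k$, and $\omega<2.372$ is the
exponent of a fixed bilinear matrix multiplication algorithm over $\mathbb{Q}$
\cite{ADVXXZ}.

For $k\ge5$ we have $\gamma=k$, so the cost is that of writing down the answer,
apart from logarithmic factors. For $k=3$ and $k=4$ we have $\gamma<3.58$ and
$\gamma<4.09$. The case $k=4$ is optimal as well if $\omega\le16/7$. A recent
preprint \cite{OpenAI} gives the bound $9/4$ over $\mathbb{C}$, and this would
suffice, since the exponent depends only on the characteristic
\cite[Ch.~15]{BCS}. We do not use that preprint otherwise.

For one variable, the cost $\sO(n^\omega d_1)$ was reached by Storjohann
\cite{Sto03} with randomization and by Giorgi, Jeannerod and Villard \cite{GJV}
for generic input. Zhou and Labahn \cite{ZL} (see also \cite{LNZ}) removed both
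restrictions, and replaced the degree by the average column degree. Determinants
in several variables have been studied since the early days of computer algebra
\cite{GJ,HS}. The best deterministic bound that we know from the literature comes
from evaluating $k-1$ variables and applying \cite{ZL}. It is
$\sO(n^{\omega+k-1}\Delta)$, which exceeds the output size by a factor
$n^{\omega-1}$. Even for a Sylvester matrix, evaluation and interpolation
\cite{Collins} with fast Euclidean algorithms loses a factor $n$. Faster methods
for resultants such as \cite{Vil18,Vil23} concern bivariate polynomials and use
genericity or random choices.

Over a commutative ring, Kaltofen and Villard \cite{KV} compute determinants by
the block Krylov method of Coppersmith \cite{Cop}. Villard \cite{Vil26} has
recently reached $O(n^\omega)$ ring operations. He runs the block method with a
decreasing sequence of block sizes, extends the Krylov sequence for one size in
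order to obtain that for the next, and exploits the low degree of the early terms
in an auxiliary variable. We take this descent from his work. Its validity in
\cite{Vil26} is guaranteed by a homotopy, whose parameter is one more variable of
degree $n$. Applied to $\bF$, that algorithm ends with $\det(I-t\bF)$, which has
$\Theta(n^{k+1}\Delta)$ coefficients. Our contribution is to make the descent
valid on every input with neither an extra variable nor random choices.

After a substitution we work with a matrix $\bG(z,y)$ which is monic in $z$,
where $y$ stands for $k-1$ variables. Its determinant has degree $\nu=O(nd_1)$ in
$z$. We extend the expansion of an $m\times m$ projection $\bU\bG^{-1}\bV$ by
matrix Pad\'e approximation at many values of $y$, and interpolate. The usual
condition for this to be correct is that a block Hankel matrix has the largest
possible rank. The natural degree bound for the hypersurface on which this fails
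is about $\nu^2/m$, which is far too large for a search. We show that a rank
within $e$ of the maximum is enough, at the price of $O(e)$ more terms. This
weaker condition holds on most of a grid of side $O(\nu^2/(me))$, provided that
the projection is tailored to one point at which the invariant factors of $\bG$
have nearly their generic degrees. The main step is to recognize such a point
from a few terms of the previous, wider projection. Balancing the search against
the extension gives the exponent $\gamma$. A narrow projection also misses
repeated factors of the determinant. We recover them from the logarithmic
derivative, which in small characteristic is computed $p$-adically.

Section~\ref{sec:prelim} collects what we need about projections, order bases and
evaluation points. Section~\ref{sec:rec} gives the algorithm and its cost in zero
or large characteristic, and Section~\ref{sec:finite} treats finite fields. We
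finish with some open questions.

\section{Preliminaries}\label{sec:prelim}

In this section $\K$ is any field. We use fast arithmetic, evaluation,
interpolation and scalar Pad\'e approximation \cite{GG} without comment. Basic
facts on matrix fractions and column reduced matrices are in \cite[Ch.~6]{Kai}.

\subsection{Invariant factors and projections}

Let $\bG\in\K[z]^{n\times n}$ be nonsingular, with $\nu=\deg\det\bG$. Order its
monic invariant factors $s_i=s_i(\bG)$ so that $s_{i+1}\mid s_i$, and let $s_i=1$
for $i>n$. Define
\[
\kappa_m(\bG)=\deg s_1+\dots+\deg s_m ,
\]
and note that $\deg s_{m+1}\le\nu/m$. The modules
\[
\cM=\K[z]^{n}/\bG\,\K[z]^{n},\qquad
\cM^*=\K[z]^{1\times n}/\K[z]^{1\times n}\bG
\]
are both isomorphic to $\bigoplus_i\K[z]/(s_i)$. They are dual vector spaces
under the pairing $\langle u,v\rangle$ given by the coefficient of $z^{-1}$ in
$u\bG^{-1}v$. All expansions in $z$ are at infinity.

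A \emph{projection of width $m$} is a pair $\bU\in\K[z]^{m\times n}$,
$\bV\in\K[z]^{n\times m}$. Its \emph{series} is the strictly proper part
$\bT=\sum_{j\ge0}T_jz^{-j-1}$ of $\bU\bG^{-1}\bV$, and the $T_j$ are its
\emph{terms}. Let $\cK_\rho(\bV)\subseteq\cM$ be the span of the columns of
$z^j\bV$ for $0\le j<\rho$, and define $\cK_\rho(\bU)\subseteq\cM^*$ in the same
way from rows. The block Hankel matrix
\[
H_\rho(\bT)=[T_{i+j}]_{0\le i,j<\rho}
\]
is the matrix of the pairing on these two spanning sets.

A \emph{right denominator} of $\bT$ is a nonsingular polynomial matrix $\bD$ for
which $\bT\bD$ is polynomial. It is \emph{minimal} if its columns are a basis of
all $p\in\K[z]^m$ with $\bT p$ polynomial. We write $\Dmin$ for a column reduced
minimal one. Left denominators are defined by transposition. A minimal
denominator is coprime to its numerator.

\begin{lem}\label{lem:kappa}
With this notation:
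\begin{enumerate}
\item $s_i(\Dmin)$ divides $s_i(\bG)$ for all $i$, and
$\rank H_\rho(\bT)\le\deg\det\Dmin\le\dim\cK_\infty(\bV)\le\kappa_m(\bG)$.
\item $\kappa_m(\bG)$ is the minimum of $\dim q\cM+m\deg q$ over monic
$q\in\K[z]$, and is attained at $q=s_{m+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
The invariant factors of a submodule or quotient divide those of the module.
The submodule $\cK_\infty(\bV)$ has $m$ generators, and $\bV p\mapsto p$ maps it
onto $\K[z]^m/\Dmin\K[z]^m$. Also, $\bT$ is the series of the projection
$(\bT\Dmin,I)$ for the matrix $\Dmin$. This gives (1). For (2), we have
$\dim q\cM=\sum_i\deg(s_i/\gcd(s_i,q))\ge\sum_{i\le m}(\deg s_i-\deg q)$, with
equality at $q=s_{m+1}$.
\end{proof}

\subsection{Order bases and Smith forms}

We rely on three known deterministic algorithms.

\begin{thm}\label{thm:tools}\
\begin{enumerate}
\item \cite{BL,GJV,JNV} Let $\mathbf{A}$ be an $m\times O(m)$ matrix over
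$\K[t]$. For any shift, a shifted column reduced basis of
$\{p:\mathbf{A}p=0\bmod t^\sigma\}$, of degree at most $\sigma$, can be computed
in $\sO(m^\omega\sigma)$ operations. It is called an order basis.
\item \cite{ZL,LNZ} The determinant of a nonsingular $m\times m$ matrix over
$\K[z]$ of degree at most $\sigma\ge1$ can be computed in $\sO(m^\omega\sigma)$
operations.
\item \cite[Ch.~7]{Sto00} The Smith form of an $m\times m$ matrix over
$\K[z]/(q)$, with invertible left and right multipliers, can be computed in
$\sO(m^\omega\deg q)$ operations.
\end{enumerate}
\end{thm}

The next two lemmas are standard uses of order bases. We include proofs since we
need them without any assumption on ranks.

\begin{lem}\label{lem:hankel}
Let $H=[T_{i+j}]_{0\le i,j<\rho}$ with arbitrary $T_j\in\K^{m\times m}$. In
$\sO(m^\omega\rho)$ operations one can find $\rank H$, and also solve a
consistent system $HE=R$ with $m$ right hand sides.
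\end{lem}

\begin{proof}
Let $\bS=\sum T_jt^{j+1}$. Encode a vector with blocks $E_j$ as
$p=\sum E_jt^{\rho-1-j}$. Its product with $H$ consists of the coefficients of
$t^\rho,\dots,t^{2\rho-1}$ in $\bS p$. So $\ker H$ is isomorphic to the space of
solutions of $\bS p-q=0\bmod t^{2\rho}$ of degree less than $\rho$. Its dimension
is $\sum_i\max(0,\rho-\delta_i)$, where the $\delta_i$ are the column degrees of
an order basis.

For the system, let $R_i$ be the block rows of $R$. Compute an order basis for
$\bS p-q-\sum_iR_it^{\rho+i}u=0\bmod t^{2\rho}$, with shift $0$ on $p,q$ and
$\rho-1$ on $u$. The columns of shifted degree less than $\rho$ have constant
$u$-parts, and by consistency these span $\K^m$. A constant combination of them
with $u$-part $I$ gives $E$.
\end{proof}

\begin{lem}\label{lem:pade}
From the first $L$ terms of a series $\bT$ of width $m$ one can compute, in
$\sO(m^\omega L)$ operations, matrices $\bN,\bD$ of degree at most $L+1$ such
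that $\bN\bD^{-1}=\bT+O(z^{-L-1})$, the matrix $\bD$ is column reduced, and its
sorted column degrees are bounded by those of $\Dmin$.
\end{lem}

\begin{proof}
Let $\bS=\sum_{j<L}T_jt^{j+1}$, and compute an order basis for
$\bS p-q=0\bmod t^{L+1}$. Sort its columns by degree and take the column rank
profile of the vectors $p(0)$. This selects $m$ columns $(\bP;\bQ)$, of degrees
$\delta_1\le\dots\le\delta_m$, with $\bP(0)$ invertible. Set
$\bD=\bP(1/z)\diag(z^{\delta_i})$ and $\bN=\bQ(1/z)\diag(z^{\delta_i})$.

Let $\delta_1^*\le\dots\le\delta_m^*$ be the column degrees of $\Dmin$. Reversing
the columns of $(\Dmin;\bT\Dmin)$ gives solutions of degree at most $\delta_i^*$
with independent vectors $p(0)$. By the predictable degree property, the vectors
$p(0)$ of the basis columns of degree at most $\delta_i^*$ have rank at least
$i$. Hence $\delta_i\le\delta_i^*$.
\end{proof}

A generic projection attains the bound $\kappa_m$ of Lemma~\ref{lem:kappa} with
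$O(\nu/m)$ Hankel blocks \cite[Sec.~2]{KV}. We need a deterministic version.
A matrix polynomial is \emph{monic} if its leading coefficient is $I$.

\begin{lem}\label{lem:tailor}
Let $\bG$ be monic of degree $d$, let $m$ divide $n$, and let $\rho=4\nu/m$. In
$\sO(n^\omega\nu)$ operations one can compute $\kappa_m(\bG)$ and a projection of
width $m$ and degree less than $d$ with $\rank H_\rho(\bT)=\kappa_m(\bG)$.
\end{lem}

\begin{proof}
First consider $\Sigma=\diag(s_1,\dots,s_n)$ in place of $\bG$, with unit vectors
$\epsilon_i$. Let $\sigma=\rho/2$. Call an index $i\le m$ long if
$\deg s_i>\sigma$ and short otherwise. We have
$\sum_{j\text{ long}}\lceil\deg s_j/\sigma\rceil\le2\nu/\sigma=m$. So we can
assign distinct short indices $i$ to the pairs $(j,h)$ with $j$ long and
$1\le h<\lceil\deg s_j/\sigma\rceil$. For such an $i$ put
$v_i=\epsilon_i+z^{h\sigma-\deg s_i}\epsilon_j$, and for the other $i\le m$ put
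$v_i=\epsilon_i$. Let $\bV_0=[v_1,\dots,v_m]$.

For $0\le l<\sigma$, the element $z^ls_iv_i$ of $\cK_\rho(\bV_0)$ is $\epsilon_j$
times a monic polynomial of degree $h\sigma+l$. With the $z^l\epsilon_j$, these
elements span the $j$th cyclic summand. Thus $\cK_\rho(\bV_0)$ contains all long
summands, and then also all short ones. It is therefore the sum of the first $m$
summands, and $(\bV_0^T,\bV_0)$ has Hankel rank $\kappa_m$ for $\Sigma$.

Now let $\chi=\det\bG$. Theorem~\ref{thm:tools}(3), applied to $\bG$ and then
used to invert the multipliers, gives $\bX,\bY$ invertible modulo $\chi^2$ with
$\bG=\bX\Sigma\bY+\chi^2\bZ$. The matrix
\[
\bY\bG^{-1}\bX-\Sigma^{-1}=-\bY(\chi\bG^{-1})\bZ\bY^{-1}(\chi\Sigma^{-1})
\]
has denominators that divide $\chi$ and are also coprime to $\chi$, so it is
polynomial. Hence $(\bV_0^T\bY,\bX\bV_0)$ has the required series for $\bG$.
Division by $\bG$ on the appropriate sides reduces the degrees below $d$ and does
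not change the series. All degrees that occur are $O(\nu)$.
\end{proof}

\subsection{Evaluation points}

Let $y=(y_2,\dots,y_k)$ and let $\mathcal{S}=S_2\times\dots\times S_k$, with
finite sets $S_i\subseteq\K$. The following is a rank version of the
Schwartz--Zippel lemma with multiplicities \cite{DKSS}.

\begin{lem}\label{lem:drop}
Let $H$ be a matrix over $\K[y]$ of rank $R$, with degree at most $\delta_i$ in
$y_i$. The average of $R-\rank H(a)$ over $a\in\mathcal{S}$ is at most
$R\sum_i\delta_i/|S_i|$.
\end{lem}

\begin{proof}
In one variable, a nonzero minor of order $R$ has degree at most $R\delta$, and
vanishes at $a$ to order at least $R-\rank H(a)$. Apply this to each variable in
turn, over the field of rational functions in the remaining ones.
\end{proof}

A \emph{tree of shape} $(N_2,\dots,N_k)$ is a set of points whose first
coordinate takes $N_2$ values, each fiber being a tree of shape
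$(N_3,\dots,N_k)$. A polynomial of degree less than $N_i$ in each $y_i$ can be
evaluated on a tree, or interpolated from it, in $\sO(N_2\cdots N_k)$ operations
by treating one variable at a time.

\begin{lem}\label{lem:tree}
If $|S_i|\ge2N_i$ for all $i$, then a subset which omits less than a fraction
$2^{1-k}$ of $\mathcal{S}$ contains a tree of shape $(N_2,\dots,N_k)$. One is
found in $\sO(|\mathcal{S}|)$ steps.
\end{lem}

\begin{proof}
In more than half of the fibers over $S_2$ the omitted fraction is less than
$2^{2-k}$. Choose $N_2$ of these fibers and use induction.
\end{proof}

\section{Recursive Computation}\label{sec:rec}

In this section the characteristic of $\K$ is zero or larger than $c_0nd_1$,
where $c_0$ depends only on $k$ and on the matrix multiplication algorithm. Let
$Q=128$. By adding an identity block we make $n$ a power of $Q$. Until
Section~\ref{sec:point} we also assume that $\bF(0)=I$.

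Put $w_i=\lceil d_1/d_i\rceil$, $w=w_2\cdots w_k$, $d=\sum_iw_id_i\le2kd_1$ and
$\nu=nd$. Then $w_i\le d$ and $\nu^k/w=O(n^k\Delta)$. Define
\[
\bF^\circ(t,y)=\bF(t,t^{w_2}y_2,\dots,t^{w_k}y_k),\qquad
\bG(z,y)=z^d\,\bF^\circ(1/z,y).
\]
The substitution is injective on monomials, so $\det\bF$ can be read from
$\chi=\det\bG$. The matrix $\bG$ is monic of degree $d$ in $z$. Our goal is to
compute the first $\nu+1$ terms of
\[
\tau=\chi'/\chi=\tr(\bG^{-1}\bG')=\sum_{j\ge0}\tau_jz^{-j-1},
\]
where derivatives are with respect to $z$.

Give $y_i$ the weight $w_i$. The coefficient of $t^j$ in $\bF^\circ$ has weighted
degree at most $j$, and so does that in its inverse. Hence for a projection over
$\K[z]$ of degree less than $d$, the terms are polynomials in $y$ and
\begin{equation}\label{eq:degree}
\deg_{y_i}T_j\le(j+d)/w_i,\qquad\deg_{y_i}\tau_j\le j/w_i .
\end{equation}
For $a\in\K^{k-1}$ we write $\bG_a=\bG(z,a)$. The numbers $\kappa_m(\bG)$ are
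taken over $\K(y)$.

\subsection{Computing at one point}

Throughout this subsection $y$ has been specialized, so that $\bG$ is a monic
matrix over $\K[z]$. We first isolate the property which allows a series to be
extended.

\begin{defn}
A projection $(\bU,\bV)$ is \emph{$\ell$-complete} for $\bG$ if there is a monic
$g\in\K[z]$ of degree $\ell$ with $g\cM\subseteq\cK_\ell(\bV)$ and
$g\cM^*\subseteq\cK_\ell(\bU)$.
\end{defn}

A complete projection remains complete when arbitrary rows are appended to $\bU$
and arbitrary columns to $\bV$.

\begin{lem}\label{lem:extend}
Suppose that a projection of width $m$ is $\ell$-complete. From the first $2\ell$
terms of $\bT$ one can compute a column reduced minimal right denominator, of
degree at most $\ell$, and the first $P\ge2\ell$ terms of $\bT$. Given also the
first $2\ell$ terms of $\tau$, one can compute its first $P$ terms. The cost is
$\sO(m^\omega P)$.
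\end{lem}

\begin{proof}
We have $g\bV=\bV\bC+\bG\bB$ with $\deg\bC<\ell$. So $gI-\bC$ is a monic right
denominator of degree $\ell$, and $\deg\Dmin\le\ell$. Likewise there is a monic
left denominator $\bL$ of degree $\ell$. Apply Lemma~\ref{lem:pade} with
$L=2\ell$. The matrix $\bL(\bT-\bN\bD^{-1})\bD$ is both polynomial and
$O(z^{-1})$, so $\bT=\bN\bD^{-1}$. Since $\deg\det\bD\le\deg\det\Dmin$, the
denominator $\bD$ is minimal. Newton iteration now extends $\bT$.

The polynomial $g$ annihilates $\cM/\cK_\infty(\bV)$. The kernel of
$\cK_\infty(\bV)\to\K[z]^m/\bD\K[z]^m$ is orthogonal to
$\cK_\infty(\bU)\supseteq g\cM^*$, so $g$ annihilates it too. Hence every
irreducible factor of the polynomial $\chi/\det\bD$ divides $g$. Its logarithmic
derivative $\tau-\tr(\bD^{-1}\bD')$ therefore has a denominator of degree at most
$\ell$, and is recovered from $2\ell$ terms by scalar Pad\'e approximation.
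\end{proof}

Completeness follows from a Hankel rank that is only close to the maximum.

\begin{lem}\label{lem:certify}
Let $\rho=4\nu/m$ be an integer. If a projection of width $m$ has
$\rank H_\rho(\bT)\ge\kappa_m(\bG)-e$, then it is $\ell$-complete for every
integer $\ell\ge\rho+2e$.
\end{lem}

\begin{proof}
We have $\kappa_m-e\le\dim\cK_\rho(\bV)\le\dim\cK_\infty(\bV)\le\kappa_m$. The
spaces $\cK_j(\bV)$ grow strictly until they become stationary, so
$\cK_\ell(\bV)=\cK_\infty(\bV)$. Let $g_1$ be the minimal polynomial of
$\cM/\cK_\infty(\bV)$, and choose an element $v$ whose class has this minimal
polynomial. Then
\[
\dim\cK_\infty(\bV)+\deg g_1=\dim\cK_\infty([\bV,v])\le\kappa_{m+1}
\le\kappa_m+\nu/m,
\]
so $\deg g_1\le e+\nu/m$. The same argument gives a polynomial $g_2$ for $\bU$.
Since $\deg g_1g_2\le\ell$, we may take $g$ to be $g_1g_2$ times a power of $z$.
\end{proof}

To use this lemma at many points we need a projection whose Hankel rank is close
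to the generic value of $\kappa_m$. It is not enough to tailor the projection to
an arbitrary point.

\begin{example}
Let $J$ be the cyclic shift of order $n\ge2m$, and consider $zI-yJ$. Let $\bV$
consist of the first $m$ unit vectors and let $\bU=\bV^T$. At $y=0$ we have
$\kappa_m=m$, and this projection attains that rank. At $y\ne0$ we have
$\kappa_m=n$. There $T_j=0$ for $m\le j\le n-m$, while $T_{n-m+1}\ne0$. If $J$ is
replaced by the nilpotent shift, then the terms up to $T_{n-m}$ are unchanged and
all later ones vanish. So no short initial segment determines the series.\qed
\end{example}

The next lemma lets us compare candidate points. It estimates $\kappa_{m'}$ from
only $O(\nu/m')$ terms, even when these are too few to determine $\bT$.

\begin{lem}\label{lem:estimate}
Under the hypothesis of Lemma~\ref{lem:certify}, let $m'\le m$ divide $\nu$. From
the first $L=2\rho+\nu/m'$ terms of $\bT$ one can compute, in $\sO(m^\omega L)$
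operations, a number $\tilde\kappa$ with
\[
\kappa_{m'}(\bG)-3e\le\tilde\kappa\le\kappa_{m'}(\bG)+2e .
\]
\end{lem}

\begin{proof}
Compute $\bN,\bD$ by Lemma~\ref{lem:pade}, and let
$\tilde\kappa=\kappa_{m'}(\bD)$. We have
$\deg\det\bD\le\deg\det\Dmin\le\kappa_m(\bG)$. For monic $q$ of degree at most
$\nu/m'$, let $h(q)$ be the rank of the matrix $H_\rho$ formed from the strictly
proper part of $q\bT$. It depends only on the first $L$ terms of $\bT$. Let
$\theta$ be the minimum of $h(q)+m'\deg q$ over these $q$.

Consider the projection $(\bN,I)$ for $\bD$, and let $\widetilde\cM$ be the
module of $\bD$. Its Hankel matrix is $H_\rho(\bT)$, so both of its spaces
$\cK_\rho$ have codimension at most $e$. The form $\langle u,qv\rangle$ has rank
$\dim q\widetilde\cM$, and its restriction to these two spaces has rank $h(q)$.
Thus $h(q)\le\dim q\widetilde\cM\le h(q)+2e$, and Lemma~\ref{lem:kappa}(2) gives
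$\theta\le\kappa_{m'}(\bD)\le\theta+2e$. The same reasoning applies to $\Dmin$,
so
\[
|\kappa_{m'}(\bD)-\kappa_{m'}(\Dmin)|\le2e .
\]
By Lemma~\ref{lem:kappa}(1), the numbers $\deg s_i(\bG)-\deg s_i(\Dmin)$ for
$i\le m$ are nonnegative with sum at most $e$. Hence
$\kappa_{m'}(\bG)-e\le\kappa_{m'}(\Dmin)\le\kappa_{m'}(\bG)$, and the bounds
follow.

To find $\kappa_{m'}(\bD)$, compute $\det\bD$ by Theorem~\ref{thm:tools}(2), and
the squarefree decomposition $\prod_jf_j^j$ of its monic associate. Put
$q=\prod_jf_j^{\lfloor j/m'\rfloor}$, of degree at most $\nu/m'$. For $i>m'$ the
power $s_i(\bD)^{m'}$ divides $\det\bD$, so $s_i(\bD)$ divides $q$. The Smith
form of $\bD$ modulo $q$ gives all $\gcd(s_i(\bD),q)$, and hence the $s_i(\bD)$
with $i>m'$. Subtract their degrees from $\deg\det\bD$.
\end{proof}

\subsection{Computing the levels}

We return to $\bG(z,y)$. Let $\beta=k/(2k-1)$ and $\lambda=17$. A larger value of
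$\lambda$ will be used in Section~\ref{sec:finite}. For each power $m\le n$ of
$Q$ put
\[
e_m=\nu m^{-\beta},\qquad\ell_m=\lceil8e_m\rceil,\qquad P_m=\lambda\ell_m .
\]
Since $1/2<\beta<1$, we have $e_m\ge\nu/m\ge d$, and $11e_m\le e_{m/Q}\le Qe_m$
when $m\ge Q$. Also
\begin{equation}\label{eq:cost}
m^\omega e_m^k/w=m^{\omega-k\beta}\nu^k/w=O(n^\gamma\Delta),
\end{equation}
as the middle expression is largest at $m=1$ or at $m=n$.

\begin{defn}
For $m\ge Q$, a \emph{level of width $m$} consists of a projection over $\K[z]$
of width $m$ and degree less than $d$, and a tree $\mathcal{Y}_m$ of shape
$N_i=\lfloor(P_{m/Q}+d)/w_i\rfloor+1$, such that the projection is
$\ell_m$-complete for $\bG_a$ at every $a\in\mathcal{Y}_m$.
\end{defn}

Once the wider levels are known we can expand any narrow projection, complete or
not.

\begin{lem}\label{lem:expand}
Let $m\le n$ be a power of $Q$, and suppose that the levels of width greater than
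$m$ are known. For any projection over $\K[z]$ of degree less than $d$ and width
at most $Qm$, the first $P_m$ terms of its series and of $\tau$ can be computed,
as polynomials in $y$, in $\sO(n^\gamma\Delta)$ operations.
\end{lem}

\begin{proof}
For $m=n$ we invert $\bG$ by Newton iteration. By \eqref{eq:degree} this costs
$\sO(n^\omega P_n^k/w)$.

For $m<n$ let $\mu=Qm$, and append the given projection to that of the level of
width $\mu$. The result has width at most $2\mu$ and is $\ell_\mu$-complete at
every point of $\mathcal{Y}_\mu$. Compute the first $P_\mu$ terms of its series
and of $\tau$ recursively, and evaluate them on $\mathcal{Y}_\mu$. At each point
extend them to $P_m$ terms by Lemma~\ref{lem:extend}. By \eqref{eq:degree} these
terms can be interpolated from $\mathcal{Y}_\mu$, and the required series is a
submatrix of the result.

The tree has $O(P_m^{k-1}/w)$ points, so the work outside the recursive call is
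$\sO(m^\omega P_m^k/w)$. There are $O(\log n)$ calls, and \eqref{eq:cost} bounds
each of them.
\end{proof}

The levels are built one after another. Call $a\in\K^{k-1}$ an \emph{anchor for
width $m$} if $\kappa_m(\bG_a)\ge\kappa_m(\bG)-e_m$. Every point is an anchor for
width $n$, since $\kappa_n=\nu$ everywhere.

\begin{lem}\label{lem:level}
Let $Q\le m\le n$ be a power of $Q$. Given the levels of width greater than $m$
and an anchor for width $m$, one can compute a level of width $m$ and an anchor
for width $m'=m/Q$ in $\sO(n^\gamma\Delta)$ operations.
\end{lem}

\begin{proof}
We first express $\kappa_m$ as a rank. Let $\rho=4\nu/m$. Let $\mathcal{H}_m(y)$
be the matrix $H_\rho$ of the projection of width $m$ and degree less than $d$
whose coefficients are new indeterminates. Invariant factors do not change under
field extension. So Lemma~\ref{lem:kappa}(1) and Lemma~\ref{lem:tailor}, the
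latter over $\K(y)$ and over $\K$, give
\[
\rank\mathcal{H}_m=\kappa_m(\bG),\qquad\rank\mathcal{H}_m(a)=\kappa_m(\bG_a).
\]
In particular $\kappa_m(\bG_a)\le\kappa_m(\bG)$ for all $a$. The same holds for
$m'$, with $Q\rho$ blocks. These two matrices are used only in the analysis.

\emph{The construction.} Apply Lemma~\ref{lem:tailor} at the given anchor. This
gives a projection over $\K[z]$ whose Hankel rank at the anchor is a known number
$r\ge\kappa_m(\bG)-e_m$. Use Lemma~\ref{lem:expand} to compute the first
\[
L=2\rho+\nu/m'=136\,\nu/m\le P_m
\]
terms of its series for $\bG$, and let $H(y)$ denote its matrix $H_\rho$. Put
$\Lambda=\nu^2/(me_m)$, which is at least $e_m$, and put $c=2^{k+6}kQ$. Choose a
grid $\mathcal{S}$ with $|S_i|=\lceil c\lambda\Lambda/w_i\rceil$, and evaluate the
$L$ terms on it. Call $a\in\mathcal{S}$ \emph{good} if $\rank H(a)\ge r-e_m$.
This is decided by Lemma~\ref{lem:hankel}. At a good point
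\[
\rank H(a)\ge\kappa_m(\bG)-2e_m\ge\kappa_m(\bG_a)-2e_m ,
\]
so Lemmas~\ref{lem:certify} and~\ref{lem:estimate} apply there with $e=2e_m$. We
take for $\mathcal{Y}_m$ a tree of good points. We take for the new anchor a good
point $a^*$ at which the estimate $\tilde\kappa$ of Lemma~\ref{lem:estimate} is
largest.

\emph{Correctness.} Since $\rho+4e_m\le\ell_m$, the projection is
$\ell_m$-complete at every good point. The matrices $H$ and $\mathcal{H}_{m'}$
have rank at most $\nu$, and by \eqref{eq:degree} they have degree at most
$3Q\rho/w_i$ in $y_i$. By Lemma~\ref{lem:drop}, the average loss of rank of each
on $\mathcal{S}$ is at most
\[
\frac{3kQ\rho\nu}{c\Lambda}=\frac{12kQ}{c}\,e_m<2^{-k-1}e_m .
\]
So outside a fraction less than $2^{-k}$ of $\mathcal{S}$, both losses are at
most $e_m$. As $\rank H\ge r$, each such point $a$ is good and satisfies
$\kappa_{m'}(\bG_a)\ge\kappa_{m'}(\bG)-e_m$. We have
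$N_i\le11\lambda Qe_m/w_i\le|S_i|/2$, so Lemma~\ref{lem:tree} provides
$\mathcal{Y}_m$. Comparing $a^*$ with one such $a$ gives
\[
\kappa_{m'}(\bG_{a^*})\ge\tilde\kappa(a^*)-4e_m\ge\tilde\kappa(a)-4e_m
\ge\kappa_{m'}(\bG_a)-10e_m\ge\kappa_{m'}(\bG)-11e_m .
\]
Since $11e_m\le e_{m'}$, the point $a^*$ is an anchor for width $m'$.

\emph{Cost.} Lemma~\ref{lem:tailor} costs $\sO(n^{\omega+1}d_1)$, and
$\omega+1\le\gamma$ because $k\ge3$. The grid has $\sO(\Lambda^{k-1}/w)$ points,
and the work per point, evaluation included, is $\sO(m^{\omega-1}\nu)$. The
choice of $\beta$ makes $\Lambda^{k-1}m^{\omega-1}\nu=m^\omega e_m^k$, so
\eqref{eq:cost} applies.
\end{proof}

\subsection{Finding a nonsingular point}\label{sec:point}

We now drop the assumption $\bF(0)=I$. Searching a full grid for a point at which
$\bF$ is nonsingular would be too expensive. Instead we halve the corank
repeatedly. Low order expansions around a point were used to increase the rank of
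a symbolic matrix in \cite{BJP}. Here Lemma~\ref{lem:expand} supplies the
expansions.

\begin{lem}\label{lem:point}
Suppose that $\bF(0)$ has corank $r\ge1$. In $\sO(n^\gamma\Delta)$ operations one
can either establish that $\det\bF=0$ or find a point of $\K^k$ at which $\bF$
has corank at most $r/2$.
\end{lem}

\begin{proof}
After constant row and column transformations, $\bF(0)=I-EE^T$, where $E$
consists of the first $r$ unit vectors. Let $\bF_1=\bF+EE^T$. Then $\bF_1(0)=I$,
and we build all levels for $\bF_1$ by Lemma~\ref{lem:level}. Put
\[
\bS=I_r-E^T(\bF_1^\circ)^{-1}E .
\]
The matrices $\bS$ and $\bF^\circ$ are the two Schur complements of
$\left[\begin{smallmatrix}\bF_1^\circ&E\\E^T&I\end{smallmatrix}\right]$. So
$\det\bF^\circ=\det\bF_1^\circ\det\bS$, and at any $y=a$ the two have the same
corank over $\K(t)$.

Let $m$ be the power of $Q$ with $m\le r<Qm$, and let $\rho=4\nu/m$.
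Lemma~\ref{lem:expand}, for the projection $(z^{d-1}E^T,E)$, gives
$\bS\bmod t^\rho$. Let $\Theta(y)$ be the block Toeplitz matrix of multiplication
by $\bS$ modulo $t^\rho$. It has dimension $r\rho\ge4\nu$ and degree at most
$\rho/w_i$ in $y_i$.

If $\det\bF\ne0$ then $\det\bS$ has $t$-adic valuation at most $\nu$. The Smith
form of $\bS$ over $\K(y)[[t]]$ then shows that
$\rank\Theta\ge r\rho-\nu\ge3r\rho/4$. By Lemma~\ref{lem:drop}, a grid with
$|S_i|=\lceil4k\rho/w_i\rceil$ contains a point $a$ with
$\rank\Theta(a)\ge r\rho/2$. We compute all ranks on this grid by
Lemma~\ref{lem:hankel}, reversing the block columns. This costs
$\sO(m^\omega\rho^k/w)$, which is covered by \eqref{eq:cost}. If there is no such
$a$, then $\det\bF=0$.

Otherwise $\bS(t,a)$ has rank at least $r/2$, because
$\rank\Theta(a)\le\rho\rank\bS(t,a)$. So $\bF^\circ(t,a)$ has corank at most
$r/2$. Its minors have degree at most $\nu$, and hence one of any $\nu+1$ values
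of $t$ preserves its rank. Testing these costs $\sO(n^\omega\nu)$.
\end{proof}

The complete procedure is Algorithm~\ref{alg:det}.

\begin{algorithm}[ht]
\caption{$\operatorname{determinant}(\bF)$}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE $\bF\in\K[x_1,\dots,x_k]^{n\times n}$, with $n$ a power of $Q$.
\ENSURE $\det\bF$.
\WHILE{$\bF(0)$ is singular}
\STATE apply Lemma~\ref{lem:point}; if it finds that $\det\bF=0$, return $0$;
\STATE translate the variables so that the point found is the origin;
\ENDWHILE
\STATE $\delta:=\det\bF(0)$; $\bF:=\bF(0)^{-1}\bF$; form $\bG$; take $0$ as the
anchor for width $n$;
\FOR{$m=n,\ n/Q,\ \dots,\ Q$}
\STATE compute a level of width $m$ and an anchor for width $m/Q$ by
Lemma~\ref{lem:level};
\ENDFOR
\STATE compute $\tau_1,\dots,\tau_\nu$ by Lemma~\ref{lem:expand} with $m=1$;
\STATE recover $\det\bF$ from them by Newton's identities;
\STATE return $\delta\det\bF$, with the translations undone.
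\end{algorithmic}
\end{algorithm}

\subsection{Computational cost}

\begin{thm}\label{thm:main}
Fix $k\ge3$, and let $\bF\in\K[x_1,\dots,x_k]^{n\times n}$ have degree at most
$d_i$ in $x_i$, where $d_1\ge\dots\ge d_k\ge1$. If the characteristic of $\K$ is
zero or larger than $c_0nd_1$, then $\det\bF$ can be computed deterministically
in
\[
\sO\bigl((n^k+n^{\omega+k(k-1)/(2k-1)})\,d_1\cdots d_k\bigr)
\]
operations in $\K$. This is $\sO(n^kd_1\cdots d_k)$ for $k\ge5$, and also for
$k=4$ if $\omega\le16/7$.
\end{thm}

\begin{proof}
Each loop of Algorithm~\ref{alg:det} runs $O(\log n)$ times, and each use of
Lemmas~\ref{lem:expand}, \ref{lem:level} and~\ref{lem:point} costs
$\sO(n^\gamma\Delta)$. Translations and multiplications by constant matrices
preserve the degree bounds, and cost $\sO(n^\omega\Delta+n^k\Delta)$. All grids
have side $O(\lambda\nu)$, so they can be taken in the prime field.

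Since $P_1>\nu$, Lemma~\ref{lem:expand} does give $\tau_1,\dots,\tau_\nu$. The
polynomial $f=\det\bF^\circ$ has degree at most $\nu$ in $t$ and satisfies
\begin{equation}\label{eq:newton}
t\,\frac{\partial f}{\partial t}+f\sum_{j\ge1}\tau_jt^j=0,\qquad f(0,y)=1 .
\end{equation}
We solve this in $\sO(\nu)$ operations at each point of a grid with sides
$\lfloor\nu/w_i\rfloor+1$, and interpolate. This costs $\sO(n^k\Delta)$. Finally,
$\gamma=k$ exactly when $\omega\le k^2/(2k-1)$. This threshold is $16/7$ for
$k=4$ and at least $25/9$ for $k\ge5$.
\end{proof}

We record two consequences. The second is the analogue of the average column
degree bound of \cite{ZL}.

\begin{cor}\label{cor:apps}
Fix $k\ge5$, and let $\K$ have characteristic zero. The following can be computed
deterministically.
\begin{enumerate}
\item The resultant with respect to $u$ of two polynomials in
$\K[x_1,\dots,x_k,u]$, of degree at most $d_i\ge1$ in $x_i$ and at most $n$ in
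$u$, in $\sO(n^kd_1\cdots d_k)$ operations.
\item The determinant of an $n\times n$ matrix over $\K[x_1,\dots,x_k]$ whose
$j$th column has degree at most $c_j\ge0$ in each variable, in $\sO(n^k\sigma)$
operations, where $\sigma$ is the average of the $(c_j+1)^k$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), use the Sylvester matrix. For (2) we use partial linearization, as in
\cite{GSSV} for one variable. Let $\delta=\lceil\sigma^{1/k}\rceil$. Write column
$j$ as $\sum_\alpha x^{\delta\alpha}f_{j,\alpha}$, with
$\lceil(c_j+1)/\delta\rceil^k$ pieces $f_{j,\alpha}$ of degree less than $\delta$
in each variable, and make each piece a column. For each $\alpha\ne0$ choose $i$
with $\alpha_i>0$, and add a row with $1$ in column $(j,\alpha)$ and
$-x_i^\delta$ in column $(j,\alpha-\epsilon_i)$. The new rows and columns meet in
a unitriangular block whose Schur complement is the original matrix. The new
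matrix has dimension at most $2^{k+1}n$ and degree at most $\delta$ in each
variable.
\end{proof}

\section{Finite Fields of Small Characteristic}\label{sec:finite}

Now let $\K$ be a finite field of characteristic $p\le c_0nd_1$, given by an
irreducible polynomial over $\mathbb{F}_p$. We count bit operations, and in this
section $\sO$ also hides powers of $\log|\K|$. Matrix products are done by
lifting to the integers.

Section~\ref{sec:rec} used the characteristic in three further places. The first
is the supply of evaluation points. While $\K$ is too small we tabulate $z^2+z$
on $\K$, pick a value $\alpha$ that is missed, and adjoin a root of
$z^2+z-\alpha$. This costs $\sO(\lambda\nu)$. The second is the squarefree
decomposition in Lemma~\ref{lem:estimate}, which is deterministic and softly
linear over finite fields \cite[Sec.~14.6]{GG}. The third is essential:
equation~\eqref{eq:newton} no longer determines $f$.

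Following Sch\"onhage \cite{Sch}, we therefore compute the $\tau_j$ modulo a
power of $p$. Let $b=O(\log\nu)$ be the least integer with $p^b>\nu$. Lifting the
defining polynomials of $\K$ gives a ring $\W$, free over $\mathbb{Z}/p^b$, with
$\W/p\W=\K$. We now set $\lambda=17b^4$, which changes the costs in
Section~\ref{sec:rec} only by logarithmic factors. We show that the levels
computed over $\K$ also serve over $\W$. Below, a bar denotes reduction modulo
$p$, and $\equiv$ means that two series differ by a polynomial matrix.

\begin{lem}\label{lem:lift}
Let $\bG\in\W[z]^{n\times n}$ be monic, and let $(\bU,\bV)$ be a projection over
$\W[z]$ of width $m$ whose reduction is $\ell$-complete for $\bar\bG$. From the
first $\lambda\ell$ terms of $\bT$ and of $\tau=\tr(\bG^{-1}\bG')$ one can
compute their first $P\ge\lambda\ell$ terms at a cost of $\sO(m^\omega P)$ times
a power of $b$.
\end{lem}

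\begin{proof}
For a scalar polynomial $f$ and a square polynomial matrix $\bZ$ we have
\begin{equation}\label{eq:geom}
(fI-p\bZ)\sum_{i<b}f^{b-1-i}(p\bZ)^i=f^bI ,
\end{equation}
and the two factors commute. Let $g$ be a monic lift of the polynomial in the
definition of completeness. Modulo $p$, the matrix $gI$ is a right combination of
$\bG,\bV$ and a left combination of $\bG,\bU$. By \eqref{eq:geom} there are
polynomial matrices with
\begin{equation}\label{eq:bezout}
\bG\bB+\bV\bC=g^bI=\widetilde\bB\bG+\widetilde\bC\bU .
\end{equation}
These matrices and $g$ are not computed.

\emph{Lifting a denominator.} By Lemma~\ref{lem:extend} and its transpose,
compute minimal right and left denominators $\Dmin$ and $\bL$ of $\bar\bT$, of
degree at most $\ell$. We construct $\bD_1,\dots,\bD_b$ such that $\bT\bD_i$ is
polynomial modulo $p^i$, the leading column coefficient matrix of $\bD_i$ is
invertible, and $\bar\bD_i=\bar h_i\Dmin$ for a monic $h_i$ of degree
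$(i-1)(b+1)\ell$. We start with a lift $\bD_1$ of $\Dmin$ having the same column
degrees.

For $i<b$, write the strictly proper part of $\bT\bD_i$ as $p^i\bR$. By
\eqref{eq:bezout},
\begin{equation}\label{eq:poly}
g^b\bG^{-1}\bV\bD_i\equiv\widetilde\bC\bT\bD_i ,
\end{equation}
which is polynomial modulo $p^i$. Hence $g^b\bV\bD_i=\bG\bX+p^i\bV_1$ for some
polynomial matrices $\bX,\bV_1$, and so
$\bar g^b\bar\bR\equiv\bar\bU\bar\bG^{-1}\bar\bV_1$. By completeness,
$\bar g^{b+1}\bar\bR\equiv\bar\bT\bE_0$ for a polynomial matrix $\bE_0$. Thus
the entries of $\bL\bar\bR$ have denominators dividing $\bar g^{b+1}$. We find
these by scalar Pad\'e approximation. Let $h$ be their least common multiple,
times the power of $z$ that makes its degree $(b+1)\ell$.

Now $\bL h\bar\bR$ is polynomial, and $\bL$ is left coprime to $\bL\bar\bT$. So
$h\bar\bR\equiv\bar\bT\bE$ has a polynomial solution $\bE$. Recall that $\bar\bT$
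has monic right and left denominators of degree $\ell$. The right one shows that
we may require $\deg\bE<\ell$. The left one shows that it suffices to match the
first $\ell$ terms. This is a consistent system with matrix $H_\ell(\bar\bT)$,
and we solve it by Lemma~\ref{lem:hankel}. Lift $h$ and $\bE$, keeping their
degrees and keeping $h$ monic. Then $\bD_{i+1}=h\bD_i-p^i\bE$ has the required
properties, since $\deg\bE<\deg h$.

The matrix $\bD=\bD_b$ has degree at most $b^2\ell$, and the construction uses at
most $(b^2+2b+3)\ell$ terms of $\bT$. We compute the polynomial matrix
$\bN=\bT\bD$, and extend $\bT=\bN\bD^{-1}$ by Newton iteration.

\emph{Extending $\tau$.} By \eqref{eq:poly} with $i=b$, the matrix
$\bX=g^b\bG^{-1}\bV\bD$ is polynomial. We have
\begin{equation}\label{eq:block}
\begin{bmatrix}\bG&\bV\\0&I\end{bmatrix}\bP=
\begin{bmatrix}g^bI&0\\\bC&g^b\bD\end{bmatrix},\qquad\text{where}\quad
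\bP=\begin{bmatrix}\bB&-\bX\\\bC&g^b\bD\end{bmatrix}.
\end{equation}
Over $\W((1/z))$ this gives
\[
\bP^{-1}=g^{-2b}\begin{bmatrix}g^b\bG&g^b\bV\\
-\bD^{-1}\bC\bG&\bD^{-1}(g^bI-\bC\bV)\end{bmatrix}.
\]
By \eqref{eq:bezout}, $\bV\bC\bG=\bG(g^bI-\bB\bG)$ and
$\bV(g^bI-\bC\bV)=\bG\bB\bV$. So the products of $\bT$ with $\bC\bG$ and with
$g^bI-\bC\bV$ are polynomial, and modulo $p$ these two matrices are left
divisible by $\Dmin$. Therefore $f\bP^{-1}$ is polynomial modulo $p$, where
$f=g^{2b}h_b$ is monic of degree at most $2b^2\ell$. In other words
$\bP\bQ=fI-p\bZ$ for polynomial matrices $\bQ,\bZ$, and by \eqref{eq:geom} the
matrix $f^b\bP^{-1}$ is polynomial.

Taking logarithmic derivatives of the determinants in \eqref{eq:block} gives
\[
\phi:=\tau-\tr(\bD^{-1}\bD')=b(n+m)\,g'/g-\tr(\bP^{-1}\bP').
\]
So $\phi$ has the monic denominator $f^b$, of degree at most $\ell'=2b^3\ell$.
Scalar Pad\'e approximation of $\bar\phi$ gives a monic $q_1$ of degree at most
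$\ell'$ with $q_1\phi\equiv p\phi_1$. Then $f^b\phi_1$ is polynomial modulo
$p^{b-1}$, and we can repeat with $\phi_1$. After $b$ steps we have a monic
denominator $q_1\cdots q_b$ of $\phi$, using at most
$(b+1)\ell'\le\lambda\ell$ terms. This extends $\phi$, and hence $\tau$.
\end{proof}

\begin{thm}\label{thm:finite}
Fix $k\ge3$, and let $\K$ be a finite field given by an irreducible polynomial
over its prime field. The determinant of $\bF\in\K[x_1,\dots,x_k]^{n\times n}$,
of degree at most $d_i\ge1$ in $x_i$, can be computed deterministically in
$\sO(n^\gamma d_1\cdots d_k)\cdot(\log|\K|)^{O(1)}$ bit operations.
\end{thm}

\begin{proof}
For $p>c_0nd_1$ this follows from Theorem~\ref{thm:main}. Otherwise enlarge $\K$
as above, and run Algorithm~\ref{alg:det} over $\K$ until all levels are built.
Lift the normalized matrix $\bF$ to $\W$, keeping its support and keeping
$\bF(0)=I$. Lift the projections and the trees by a fixed choice of
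representatives. The bounds \eqref{eq:degree} hold over $\W$, and interpolation
remains possible because differences of distinct nodes are units. So the proof of
Lemma~\ref{lem:expand}, with Lemma~\ref{lem:lift} in place of
Lemma~\ref{lem:extend}, computes $\tau_1,\dots,\tau_\nu\in\W[y]$ within the
stated cost.

At each point of the final grid, let $f\in\W[t]$ be the determinant of the lift
of $\bF^\circ$. It satisfies \eqref{eq:newton}. Compute $u=\sum u_jt^j$ by
setting $u_0=1$ and choosing, for $j=1,\dots,\nu$, any solution of
\[
ju_j=-\sum_{i=1}^j\tau_iu_{j-i}.
\]
With $u/f=\sum v_jt^j$, the first $j$ of these equations say that $iv_i=0$ for
$1\le i\le j$. So the $j$th equation has a solution, namely the one with $v_j=0$.
Every solution has $\bar v_j=0$, because $p^b\nmid j$. Hence $\bar u=\bar f$. The
recurrence is evaluated in $\sO(\nu)$ operations by divide and conquer, and
interpolation over $\K$ gives $\det\bF$.
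\end{proof}

Corollary~\ref{cor:apps} therefore holds over finite fields as well, with the
cost counted as in Theorem~\ref{thm:finite}.

\section{Conclusion}

For a fixed number $k\ge5$ of variables, in characteristic zero and over finite
fields, the determinant of a dense polynomial matrix can be computed
deterministically in time softly linear in its number of coefficients. The method
never needs an exactly generic point. It works with points whose invariant
factors have nearly the generic degrees, and each level of the recursion finds
such a point for the next. We have not tried to make the constants small.

Three questions remain. For $k=3$ our exponent $\omega+6/5$ is above the output
exponent $3$, and we do not treat $k=2$, where the natural target is
$\sO(n^\omega d_1d_2)$. Progress on either seems to need a cheaper search for
anchors. Second, infinite fields of small characteristic are not covered, since
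we lack an efficient substitute for the ring $\W$. Finally, we obtain the product
of the invariant factors of $\bG$ over $\K(y)$ but only estimates of their
degrees. It would be interesting to compute the factors themselves
deterministically at the same cost.

\end{document}
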